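# On Frank-Wolfe and Quasi-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L$-smooth quasi-convex function on $\mathbb R^n$ over a convex set of diameter $D$ that is accessed by linear optimization. The objective is accessed through values and gradients, with a normal to the sublevel set supplied wherever the gradient vanishes. We give a Frank-Wolfe method whose global error after $T$ oracle calls is $O(LD^2\log T/T)$, which is the convex rate up to the logarithm. The method evaluates the objective outside the feasible set, and we prove that it must. In sufficiently high dimension, every method that evaluates only feasible points, even a randomized one, has worst-case error $\Omega(LD^2/\sqrt T)$ after $T$ linear optimizations. Both rates are tight up to logarithmic factors.

## 1 Frank-Wolfe without Convexity

The method of Frank and Wolfe [4] dates from 1956 and has become the standard tool for optimizing over a set on which projection is expensive. It solves

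$$f^*:=\min_{y\in Y}f(y)$$

while accessing the compact convex set $Y\subset\mathbb R^n$ only through a *linear oracle* $\mathcal O(x)\in\arg\min_{y\in Y}\langle x,y\rangle$. When $f$ is smooth and convex, its error after $T$ calls is $O(1/T)$ [9]. Abernethy and Wang [1] explained this rate by a zero-sum game with payoff built from the Fenchel conjugate of $f$. One player runs `FollowTheLeader`, the other runs `BestResponse`, and their regrets bound the error.

The minimax theorem underlying that game is Sion's, and a footnote in the supplement of [1] recalls that it needs only *quasi-convexity*, meaning convex sublevel sets. In this paper we ask whether the Frank-Wolfe rate needs any more than that. The Fenchel game gives no answer, since it sees only the convex envelope of $f$, and the envelope of a bounded function on $\mathbb R^n$ is constant. Bounds on stationarity give no answer either, since a quasi-convex function can be almost flat far from its minimum.

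Let us fix the model. Norms are Euclidean, and $B(q,\omega)$ is the closed ball with center $q$ and radius $\omega$. We are given $y_0\in Y$, a bound $D\ge\operatorname{diam}Y$, and a constant $L$. Except in Section 5, $f:\mathbb R^n\to\mathbb R$ is quasi-convex and *$L$-smooth*, that is, $\nabla f$ is $L$-Lipschitz. A *first-order query* at $z$ returns $f(z)$, $\nabla f(z)$, and a unit vector $\nu(z)$ such that

$$f(u)<f(z)\quad\Longrightarrow\quad\langle\nu(z),u-z\rangle\le0. \tag{1}$$

Where the gradient is nonzero, $\nu(z)$ is the normalized gradient. At a global minimizer any unit vector will do. So $\nu$ is extra information only at the remaining stationary points, where it exists by separation. Such normals are customary in quasi-convex optimization [10, 17], since a flat region could otherwise hide the minimizer completely.

An *$\epsilon$-minimizer* is a point $y\in Y$ with $f(y)\le f^*+\epsilon$. We write $\kappa:=LD^2/\epsilon$ and assume $\kappa\ge1$.

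**Theorem 1.** *Let $f$ be quasi-convex and $L$-smooth on $\mathbb R^n$. A deterministic algorithm finds an $\epsilon$-minimizer with $O(\kappa\log2\kappa)$ first-order queries and linear oracle calls. Its first-order queries lie in $B(y_0,2D)$, possibly outside $Y$. It stores $O(1)$ vectors and performs $O(n)$ arithmetic operations per call.*

Even for convex quadratics, $\Omega(\kappa)$ linear oracle calls are needed by methods that output a convex combination of $y_0$ and the oracle's answers [9, 13]. The next theorem shows that the number of first-order queries is also nearly optimal, and that the queries cannot be confined to $Y$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $L,D,\epsilon$, a distance $\delta\ge0$, and an integer $Q$. In sufficiently high dimension, consider any randomized algorithm that makes at most $Q$ oracle calls in total.*

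*(a) Suppose $K:=\min\{\kappa,D^2/\delta^2\}\ge1/c_0$ and the algorithm makes at most $c_0K^2$ linear oracle calls. Then on some instance, with probability at least $1/2$, it either queries $f$ farther than $\delta$ from $Y$ or fails to output an $\epsilon$-minimizer.*

*(b) Suppose $\kappa\ge1/c_0$ and the algorithm makes at most $c_0\kappa$ first-order queries, anywhere in space. Then on some instance in which $Y$ is a known ball, it fails to output an $\epsilon$-minimizer with probability at least $1/2$.*

With $\delta=0$, part (a) gives a lower bound of $\Omega(\kappa^2)$. This covers the classical method with any step size, its away-step and fully corrective variants, and conditional gradient sliding [14]. The exponent is correct.

**Theorem 3.** *Let $f$ be quasi-convex and $L$-smooth on $\mathbb R^n$. A deterministic algorithm finds an $\epsilon$-minimizer with $O(\kappa\log2\kappa)$ first-order queries, all inside $Y$, and $O(\kappa^2\log2\kappa)$ linear oracle calls.*

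For convex objectives, the classical method is already optimal in linear oracle calls without leaving $Y$. For quasi-convex objectives, leaving $Y$ gives a nearly quadratic saving. We do not know whether the logarithms in Theorems 1 and 3 can be removed.

Earlier guarantees for Frank-Wolfe beyond convexity bound a stationarity measure by $O(1/\sqrt T)$ [12], or assume quasar-convexity, under which the gradient controls the optimality gap [15]. For quasi-convex functions, normalized gradient descent takes $O(\epsilon^{-2})$ projected steps in the Lipschitz case [10, 17] and $O(\epsilon^{-1})$ steps in the smooth unconstrained case [7]. Infeasible queries were used for projection-free non-smooth *convex* optimization in [2, 20]. The closest lower bounds we know concern regret in projection-free online learning [21] and randomized methods over strongly convex sets [18]. We are not aware of an earlier near-optimal rate for the present class.

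### 1.1 A Primer on Leaders, Balls and Cuts

We need three elementary tools. Write $\operatorname{dir}(\Theta):=\Theta/\|\Theta\|$, and let $\operatorname{dir}(0)$ be any unit vector. Throughout, $y^*$ is a minimizer of $f$ over $Y$.

**(Leaders)** A learner on the unit ball whose linear rewards sum to $\Theta$ has leader $\operatorname{dir}(\Theta)$. Following the leader costs little when $\|\Theta\|$ is large. This observation of Huang et al. [8] is the basis of the boundary Frank-Wolfe method in [1]. We allow the learner to use a prediction $\tilde\Theta$, as in optimistic learning [19].

**Lemma 1.** *If $x=\operatorname{dir}(\tilde\Theta)$ and $\Theta'\ne0$, then $\|\Theta'\|\le\langle x,\Theta'\rangle+2\|\Theta'-\tilde\Theta\|^2/\|\Theta'\|$.*

*Proof.* Put $\mu=\operatorname{dir}(\Theta')$. Then $\|\Theta'\|-\langle x,\Theta'\rangle=\frac12\|\Theta'\|\,\|\mu-x\|^2$, and

$$\|\Theta'\|\,\|\mu-x\|\le\|\Theta'-\tilde\Theta\|+\big|\|\tilde\Theta\|-\|\Theta'\|\big|\le2\|\Theta'-\tilde\Theta\|.\qquad\square$$

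**(Balls)** One query certifies that an entire ball lies in a sublevel set. The moving balls method [3] rests on the same fact.

**Lemma 2.** *Let $r>0$, $\nu=\nu(p)$ and $\rho=\max\{\|\nabla f(p)\|/L,\,r\}$. Then $f\le f(p)+3Lr^2$ on both $B(p-r\nu,r)$ and $B(p-\rho\nu,\sqrt{\rho^2+r^2})$.*

*Proof.* With $\gamma=\|\nabla f(p)\|$, smoothness gives

$$f(p+e)-f(p)\le m(e):=\gamma\langle\nu,e\rangle+\tfrac L2\|e\|^2.$$

On the first ball, $\langle\nu,e\rangle\le0$ and $\|e\|\le2r$, so $m(e)\le2Lr^2$.

On the second ball, $\|e\|^2+2\rho\langle\nu,e\rangle\le r^2$. If $\gamma=L\rho$, this says $m(e)\le Lr^2/2$. Otherwise $\rho=r$ and $\gamma\in[0,Lr]$. Now $m(e)$ is affine in $\gamma$. It is at most $Lr^2/2$ at $\gamma=Lr$, and at most $\frac L2(1+\sqrt2)^2r^2\le3Lr^2$ at $\gamma=0$. $\square$

**(Cuts)** A single normal may separate a point from $y^*$ with almost no margin. Two normals, taken in the manner of the extragradient method [11], do better.

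**Lemma 3.** *Let $h=r/2$ and $z'=z-h\nu(z)$. If $f(z),f(z')\ge f^*+Lr^2$, then $\langle\nu(z)+\nu(z'),z-y^*\rangle\ge h$.*

*Proof.* Write $\nu,\nu'$ for the two normals and put $\lambda=\|\nu-\nu'\|\in[0,2]$. Call $e$ *admissible* if $\|e\|\le r$ and $\langle\nabla f(y^*),e\rangle\le0$. For such $e$ we have $f(y^*+e)\le f^*+Lr^2/2$, so (1) gives

$$\langle\nu,z-y^*\rangle\ge\langle\nu,e\rangle,\qquad\langle\nu',z'-y^*\rangle\ge\langle\nu',e\rangle.$$

Taking $e=0$ shows that both left sides are nonnegative. If $\lambda>0$, one of $\pm r(\nu-\nu')/\lambda$ is admissible, so one left side is at least $r\lambda/2=h\lambda$. Therefore

$$\langle\nu+\nu',z-y^*\rangle\ge h\lambda+h\langle\nu,\nu'\rangle=h(1+\lambda-\lambda^2/2)\ge h.\qquad\square$$

### 1.2 Minimization via a Level-Set Game

Let $S$ be a sublevel set of $f$. In place of the Fenchel game we use the game behind Gilbert's distance algorithm [5]:

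$$\operatorname{dist}(Y,S)=\min_{y\in Y,\ z\in S}\ \max_{\|x\|\le1}\ \langle x,y-z\rangle .$$

Generic no-regret play gives distance $O(1/\sqrt T)$, which is too slow. We let the $z$-player put forward *balls* instead of points. Suppose that play $i$ has weight $\alpha_i>0$ and consists of a point $y_i\in Y$ and a ball $B(q_i,\omega_i)\subset S$. Define

$$\Theta=\sum_i\alpha_i(y_i-q_i),\qquad R=\sum_i\alpha_i\omega_i,\qquad A=\sum_i\alpha_i.$$

If $\|\Theta\|\le R$, then convexity of $S$ gives

$$\bar y:=\sum_i\frac{\alpha_i}{A}y_i=\sum_i\frac{\alpha_i}{A}\Big(q_i+\omega_i\frac\Theta R\Big)\in S\cap Y. \tag{2}$$

If $\|\Theta\|>R$, then Lemma 1 bounds the regret of the $x$-player. Boundary Frank-Wolfe has to assume that its cumulative vector stays large. Here, if the cumulative vector becomes small, the problem is solved.

The $x$-player runs `FollowTheLeader`, sometimes optimistically, and the $y$-player runs `BestResponse`. The $z$-player looks for the surface $\{f=c\}$ and slides along it. The local size of the gradient sets the weight of each slide.

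---

**Algorithm 1** `LevelSetFW`$(c,r)$

**Input:** level $c$ and scale $r\in(0,D]$.

**Initialize:** $h=r/2$, $k=D^2/r^2$, $N=\lceil10^5k\ln2k\rceil$, $z=y_0$, $\Theta=0$, $R=0$.

**Subroutine** `Play`$(x,\alpha,q,\omega)$: set $y=\mathcal O(x)$, $\Theta\leftarrow\Theta+\alpha(y-q)$ and $R\leftarrow R+\alpha\omega$. If $\|\Theta\|\le R$, halt and output the weighted average $\bar y$.

**Repeat $N$ times:**

1. Set $x=\operatorname{dir}(\Theta)$. Set $z'=z-h\nu(z)$ if $f(z)\ge c$, and $z'=z+hx$ otherwise.
2. Call the round a *crossing* if exactly one of $f(z),f(z')$ is below $c$. Set $\tau=\frac{c-f(z)}{f(z')-f(z)}$ in a crossing, and $\tau=1$ otherwise. Set $p=z+\tau(z'-z)$.
3. (`Climb`) If $f(z)<c$, call `Play`$(x,\ \tau h,\ p-r\nu(p),\ r)$.
4. (`Slide`) In a crossing, set $\rho=\max\{\|\nabla f(p)\|/L,\,r\}$ and $x=\operatorname{dir}(\Theta+\rho^2\nu(p))$. Call `Play`$(x,\ \rho,\ p-\rho\nu(p),\ \sqrt{\rho^2+r^2})$. Then replace $p$ by $p+\rho(x-\nu(p))$.
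5. (`Descend`) If $f(z)\ge c$ and $f(z')\ge c$, replace $p$ by $z-\frac h4(\nu(z)+\nu(z'))$.
6. Let $z$ be the projection of $p$ onto $B(y_0,D)$.

**Output** $y_0$ if no play has halted.

---

## 2 Proof of Theorem 1

The main step is the guarantee for a single level.

**Lemma 4.** *If $f^*\le c-Lr^2$, then Algorithm 1 outputs $\bar y\in Y$ with $f(\bar y)\le c+4Lr^2$.*

*Proof.* Linear interpolation of $f$ along a segment of length $h$ has error at most $Lh^2/8$. In a crossing, the point $p$ of line 2 therefore satisfies

$$|f(p)-c|\le Lr^2/32. \tag{3}$$

In a climb without a crossing, $f(p)<c$. By Lemma 2, every ball played lies in the convex set $S=\{f\le c+4Lr^2\}$. If a play halts, (2) finishes the proof.

Suppose that no play halts. Track the position of the $z$-player through each round, and consider

$$\Phi:=\tfrac12\|\text{position}-y^*\|^2+\|\Theta\|-R.$$

This potential is initially at most $D^2/2$ and is never negative. The projection in line 6 does not increase it. Below, $\Theta'$ and $R'$ denote the values after a play, so $\|\Theta'\|>R'$. The point $p$ of line 2 lies within $D+h$ of $y_0$, and hence $\|y-p\|+r\le4D$ for every $y\in Y$.

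*Climb.* The position moves from $z$ to $p=z+\alpha x$, where $\alpha=\tau h>0$. We have $\Theta'=\Theta+\alpha(y-p+r\nu(p))$, and so

$$
\begin{aligned}
\text{(Lemma 1)}\qquad\|\Theta'\|-R'&\le\langle x,\Theta'\rangle-R'+32D^2\alpha^2/R'\\
(\langle x,\nu(p)\rangle\le1)\qquad&\le\|\Theta\|-R+\alpha\langle x,y-p\rangle+32D^2\alpha^2/R'\\
\text{(best response)}\qquad&\le\|\Theta\|-R+\alpha\langle x,y^*-p\rangle+32D^2\alpha^2/R'.
\end{aligned}
$$

The distance term changes by exactly $\alpha\langle x,p-y^*\rangle-\alpha^2/2$. Adding the two contributions gives

$$\Delta\Phi\le-\alpha^2/2+32D^2\alpha^2/R'. \tag{4}$$

*Slide.* Write $\nu=\nu(p)$. Now $\Theta'=(\Theta+\rho^2\nu)+\rho(y-p)$. Lemma 1 and the best response property give

$$\|\Theta'\|\le\|\Theta\|+\rho^2\langle x,\nu\rangle+\rho\langle x,y^*-p\rangle+32D^2\rho^2/R'.$$

By (3) we have $f(p)>f^*$, so $\langle\nu,p-y^*\rangle\ge0$. The move from $p$ to $p+\rho(x-\nu)$ thus changes the distance term by

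$$\rho\langle x-\nu,p-y^*\rangle+\rho^2(1-\langle x,\nu\rangle)\le\rho\langle x,p-y^*\rangle+\rho^2-\rho^2\langle x,\nu\rangle.$$

All inner products cancel in the sum. Since $\rho\ge r$, we are left with

$$\Delta\Phi\le\rho^2-\rho\sqrt{\rho^2+r^2}+\frac{32D^2\rho^2}{R'}\le-\frac{r^2}{1+\sqrt2}+\frac{32D^2\rho^2}{R'}. \tag{5}$$

The gain of order $r^2$ holds regardless of the size of the gradient at $p$.

*Crossing from above.* The position first moves from $z$ to $p=z-\tau h\nu(z)$ without a play. Since $\langle\nu(z),z-y^*\rangle\ge0$, this raises $\Phi$ by at most $h^2/2=r^2/8$. A slide follows.

*Descend.* The position moves from $z$ to $z-\frac h4(\nu(z)+\nu(z'))$. By Lemma 3, $\Delta\Phi\le-h^2/4+h^2/8=-r^2/32$.

Every round contains a descent, a climb with $\alpha=h$, or a slide. Apart from the regret terms in (4) and (5), each round therefore lowers $\Phi$ by at least $r^2/32$. Writing $R_i$ for the value of $R$ after play $i$, we obtain

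$$\frac{Nr^2}{32}\le\frac{D^2}2+32D^2\sum_i\frac{\alpha_i^2}{R_i}. \tag{6}$$

Let us bound the sum. Each radius is at least the corresponding weight, so $R_i\ge\sum_{j\le i}\alpha_j^2$.

Every climb has weight at most $h$, and it either has weight exactly $h$ or is followed by a slide of larger weight. The $j$-th climb, of weight $\alpha$, thus contributes at most $\alpha^2/((j-1)h^2+\alpha^2)\le1/j$. Together the climbs contribute at most $1+\ln N$.

All slides start within $3D$ of one another. By smoothness, their weights satisfy $\rho_j\le\rho_1+3D\le4\sqrt k\,\rho_1$. Together the slides contribute at most

$$\sum_j\frac{\rho_j^2}{\rho_1^2+\dots+\rho_j^2}\le1+\ln\frac{\sum_j\rho_j^2}{\rho_1^2}\le1+\ln(16kN).$$

Substituting in (6) gives $N\le16k+1024k\,(2+\ln(16kN^2))$. For our choice of $N$ and any $k\ge1$, the right side is below $5\cdot10^4\,k\ln2k$. This is a contradiction. $\square$

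It remains to choose the levels. Start from $b=\mathcal O(\nabla f(y_0))$. Applying smoothness twice gives

$$f(b)\le f(y_0)+\langle\nabla f(y_0),y^*-y_0\rangle+\tfrac L2D^2\le f^*+LD^2.$$

Suppose that we hold $b\in Y$ with $f(b)-f^*\le\Delta\le LD^2$. Run Algorithm 1 with

$$c=f(b)-\Delta/2,\qquad r=\sqrt{\Delta/(10L)},$$

and keep the better of $b$ and the output. If $f(b)-f^*\ge0.6\Delta$, then Lemma 4 applies and the output has value at most $f(b)-0.1\Delta$. In either case the new gap is at most $0.9\Delta$.

We repeat with $\Delta\leftarrow0.9\Delta$ until $\Delta\le\epsilon$. The numbers of rounds grow geometrically and sum to $O(\kappa\log2\kappa)$. Each round makes at most three first-order queries, all within $D+h$ of $y_0$, and at most two linear oracle calls. The average $\bar y$ can be kept as a running sum. This proves Theorem 1. $\square$

## 3 Proof of Theorem 2

The objective will conceal $k$ directions and disclose them one at a time. To learn the next direction, an algorithm must query a point that has advanced along the current direction and has little noise in a second block of coordinates. Near $Y$, such a point can be produced only by averaging $\Omega(k)$ new answers of the linear oracle. The two costs multiply. We use a chain of affine pieces as in [16], local smoothing as in [6], and random rotations as in [22].

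By rescaling, take $L=1$ and $D=4$. For part (b), put $K=\kappa$. Let $k$ be the largest multiple of $1600$ not exceeding $K/160000$, and set

$$m=\frac k{1600},\qquad s=\frac1{\sqrt k},\qquad\beta=\frac s{200k^3},\qquad\sigma=8^{-k-2}s.$$

Then $\epsilon<s^2/32$, and in part (a) also $\delta\le s/100$. It suffices to rule out fewer than $km$ linear oracle calls in (a), and fewer than $k$ first-order queries in (b). We treat the algorithm's output as one further first-order query.

**The set.** Write points as $z=(u,w)\in\mathbb R^d\times\mathbb R^{d'}$, with $d'\ge d$. Independently and uniformly, draw orthonormal vectors $e_1,\dots,e_k$ in the first block and orthonormal vectors $\xi_{ij}$, $1\le i,j\le k$, in the second. Define the *atoms*

$$a_{ij}=\big(s(e_1+\dots+e_i),\ \xi_{ij}\big),$$

and call $i$ the *level* of $a_{ij}$. Order the atoms lexicographically, and give the $p$-th atom the radius $\tau_{ij}=2k\beta(k^2-p)\le s/100$.

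For part (a), let $Y$ be the convex hull of $y_0=0$ and the balls $B(a_{ij},\tau_{ij})$. On a unit vector $x$, the linear oracle returns the best of $0$ and the points $a_{ij}-\tau_{ij}x$, breaking ties in order. On $x=0$ it returns $0$. For part (b), let $Y=B(0,2)$ and $y_0=0$. Both sets have diameter at most $4$ and contain $y^*:=\frac1k\sum_ja_{kj}$.

**The objective.** For $1\le\ell\le k$, define the convex $1$-Lipschitz function

$$H_\ell(u,w)=\max\Big\{0,\ \ \|u\|-2,\ \ \|w\|-2s,\ \ \max_{i\le\ell}8^{-i}\big(\tfrac s2-\langle e_i,u\rangle\big)\Big\}.$$

Its Moreau envelope $\psi_\ell(z)=\min_v\{H_\ell(v)+\|v-z\|^2/(2\sigma)\}$ is convex, nonnegative and $(1/\sigma)$-smooth. It has the same zeros as $H_\ell$, and the minimizing $v$ lies within $\sigma$ of $z$. The two blocks of $y^*$ have norms $1$ and $s$, and $H_k$ vanishes on $B(y^*,s/2)$.

Let $\phi(0)=0$ and $\phi'(t)=\frac12\max\{0,\min\{t,\frac s2-t\}\}$, so that $\phi(t)=s^2/32$ for $t\ge s/2$. Set

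$$f(z)=\phi(\|z-y^*\|)+\tfrac\sigma2\psi_k(z).$$

Each term is $\frac12$-smooth, and $f^*=f(y^*)=0$. The nonempty sublevel sets of $f$ below $s^2/32$ are balls around $y^*$. All the others are sublevel sets of $\psi_k$. Thus $f$ is $1$-smooth and quasi-convex.

Call $z$ *$\ell$-blocked* if $H_\ell(z)>0$ and $H_\ell(z)$ exceeds each affine piece of index $i>\ell$ at $z$ by at least $4\sigma$. At such a point, $H_k=H_\ell$ on $B(z,2\sigma)$, so $\psi_k=\psi_\ell$ on $B(z,\sigma)$. Also $z\notin B(y^*,s/2)$. Hence, near $z$,

$$f=f_\ell:=s^2/32+\tfrac\sigma2\psi_\ell. \tag{7}$$

The gradient at $z$ is nonzero because $z$ does not minimize $\psi_\ell$. The entire answer at $z$, including the normal, therefore depends only on $e_1,\dots,e_\ell$. Moreover, $z$ is not an $\epsilon$-minimizer.

A sufficient condition for $z$ to be $\ell$-blocked is

$$H_\ell(z)\ge8^{-\ell}s/4\qquad\text{and}\qquad|\langle e_i,u\rangle|\le\beta\ \text{ for all }i>\ell, \tag{8}$$

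since the later pieces are then at most $8^{-\ell}s/8$.

**Part (a).** After $t<km$ linear oracle calls, put $\ell=\lfloor t/m\rfloor+1$. Declare the following vectors *revealed*:

- $e_1,\dots,e_\ell$;
- all $\xi_{ij}$ with $i<\ell$;
- the $\xi_{\ell j}$ with $j\le t\bmod m$.

The other vectors are *hidden*. An atom is hidden if its $\xi_{ij}$ is.

Consider an idealized run of the algorithm. First-order queries are answered using $f_\ell$, with a fixed normal if its gradient vanishes. Linear queries are answered using only $0$, the revealed atoms, and the first hidden atom, which becomes revealed after the call.

In this run, each query is a function of the algorithm's randomness and the currently revealed vectors. Conditionally on these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-k^2$. By Chebyshev's inequality and a union bound, if $d$ is large enough in terms of $k$ and $Q$, then with probability at least $1/2$,

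$$|\langle e_i,u\rangle|\le\tfrac\beta4\|u\|,\qquad|\langle\xi_{ij},w\rangle|\le\tfrac\beta4\|w\| \tag{9}$$

for every query $(u,w)$ and all vectors hidden at that time. On this event, we show by induction that the true run agrees with the idealized one as long as the first-order queries stay within $\delta$ of $Y$.

Consider first a unit linear query $x=(u,w)$. For every hidden atom, $\langle x,a_{ij}\rangle$ differs from $s\langle u,e_1+\dots+e_\ell\rangle$ by at most $(sk+1)\beta/4\le k\beta/2$. Consecutive radii differ by $2k\beta$, so the first hidden atom beats all later ones. The two answers agree.

Now consider a first-order query $z=(u,w)$ within $\delta$ of $Y$. Its blocks have norm at most $4$, so the inner products in (9) are at most $\beta$. We verify (8).

If $\|w\|>3s$, then $H_\ell(z)>s$ and we are done. Suppose that $\|w\|\le3s$. The point $z$ lies within $s/50$ of some $(\hat u,\hat w)=\sum\pi_{ij}a_{ij}$ with $\pi_{ij}\ge0$. We bound the total weight on levels $\ell$ and above in three parts.

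- Levels above $\ell$, if there are any, have weight $\langle e_{\ell+1},\hat u\rangle/s\le\beta/s+1/50\le0.03$.
- The hidden atoms of level $\ell$ have weight $\langle\sum_{j\text{ hidden}}\xi_{\ell j},\hat w\rangle\le k\beta+\sqrt k\,s/50\le0.03$.
- There are fewer than $m$ revealed atoms of level $\ell$, so they have weight at most $\sqrt m\,\|\hat w\|\le4s\sqrt m=0.1$.

It follows that $\langle e_\ell,u\rangle\le0.16s+s/50<s/4$, which gives (8). By (7), the true and idealized answers agree.

Applying the same argument to the output shows that it is not an $\epsilon$-minimizer. Averaging over the random vectors gives a fixed instance on which the conclusion holds with probability at least $1/2$.

**Part (b).** Here the linear oracle carries no information. After $t<k$ first-order queries, reveal $e_1,\dots,e_t$, and answer the next query using $f_{t+1}$. As before, the first bound in (9) holds throughout this idealized run with probability at least $1/2$.

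If $\|u\|\le4$, then $|\langle e_i,u\rangle|\le\beta$ for all $i>t$, and (8) holds with $\ell=t+1$. If $\|u\|>4$, then $H_{t+1}(z)\ge\|u\|/2$, while each affine piece is at most $\|u\|/4$. In both cases the query is $(t+1)$-blocked. The runs agree, the output is not an $\epsilon$-minimizer, and averaging again gives a fixed instance. $\square$

## 4 Proof of Theorem 3

We run projected normalized gradient descent and compute the projections with the classical Frank-Wolfe method. The task is to find a step size for which $O(\kappa)$ steps suffice. Put

$$r^2=\epsilon/L,\qquad g=\nabla f(y^*)/L,\qquad\rho_*=\sqrt{\|g\|^2+r^2}.$$

By smoothness, $f\le f^*+\epsilon/2$ on $B(y^*-g,\rho_*)$. Suppose that $f(z)>f^*+\epsilon$, and write $\nu=\nu(z)$. Applying (1) to $y^*-g+\rho_*\nu$ gives

$$\rho_*\langle\nu,z-y^*\rangle\ge\rho_*^2-\rho_*\langle\nu,g\rangle=\tfrac12\|\rho_*\nu-g\|^2+\tfrac12r^2. \tag{10}$$

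Assume for now that we know $\rho=\theta\rho_*$ for some $\theta\in[\frac12,1]$. From $z\in Y$, move to a point $z^+\in Y$ satisfying

$$\langle z-\rho\nu-z^+,\,y-z^+\rangle\le r^2/8\qquad\text{for all }y\in Y. \tag{11}$$

This says that $z^+$ has Frank-Wolfe gap at most $r^2/8$ for the function $\frac12\|\cdot-(z-\rho\nu)\|^2$. For a convex $1$-smooth function, one of the first $T\ge2$ Frank-Wolfe iterates has gap $O(D^2/T)$ [9, Theorem 2]. Hence (11) costs $O(\kappa)$ linear oracle calls and no queries to $f$.

Let $\Psi(z)=\frac12\|z-y^*\|^2+\theta\langle g,z-y^*\rangle$. Then

$$
\begin{aligned}
\text{(by (11))}\quad\Psi(z^+)-\Psi(z)&\le\rho\langle\nu,y^*-z^+\rangle+\theta\langle g,z^+-z\rangle-\tfrac12\|z^+-z\|^2+\tfrac{r^2}8\\
&=-\theta\rho_*\langle\nu,z-y^*\rangle+\theta\langle\rho_*\nu-g,z-z^+\rangle-\tfrac12\|z^+-z\|^2+\tfrac{r^2}8\\
\text{(by (10) and Young)}\quad&\le-\tfrac{\theta r^2}2+\tfrac{r^2}8\ \le\ -\tfrac{r^2}8 .
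\end{aligned}
$$

First-order optimality of $y^*$ gives $\Psi\ge0$ on $Y$. At the starting point $z=\mathcal O(\nabla f(y_0))$ we have

$$L\langle g,z-y^*\rangle\le\langle\nabla f(y^*)-\nabla f(y_0),z-y^*\rangle\le LD^2,$$

so $\Psi(z)\le3D^2/2$. One of the first $\lfloor12\kappa\rfloor+1$ iterates is therefore an $\epsilon$-minimizer.

Finally, the known quantity $\bar\rho=\|\nabla f(y_0)\|/L+2D$ satisfies $\rho_*\le\bar\rho\le\|g\|+3D\le4\sqrt\kappa\,\rho_*$. We try $\rho=2^{-j}\bar\rho$ for $0\le j\le\lceil\log_2(4\sqrt\kappa)\rceil$ and output the best point seen. $\square$

## 5 Recovering the Rate under Local Smoothness

Many quasi-convex functions are ratios, and these are not smooth where the denominator vanishes. Algorithm 1 needs smoothness only near one sublevel set.

**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasi-convex, with values and normals (1) available everywhere. Suppose that $f$ is $L$-smooth, with gradients available, on an open set containing all points within distance $\delta\in(0,D]$ of $S_0=\{f\le f(y_0)\}$. Given $\delta$ and a finite bound $\Delta_0\ge f(y_0)-f^*$, an $\epsilon$-minimizer can be found with*

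$$O\Big(\kappa\log2\kappa+\frac{D^2}{\delta^2}\,\log\frac{2D}\delta\,\log\Big(2+\frac{\Delta_0}{L\delta^2}\Big)\Big)$$

*calls to each oracle.*

*Proof.* Use the level schedule of Section 2, starting from $b=y_0$ and $\Delta=\Delta_0$, with $r=\min\{\delta,\sqrt{\Delta/(10L)}\}$. Then $c+4Lr^2<f(y_0)$ at every stage.

The proof of Lemma 4 uses smoothness in four places:

- within distance $r$ of $y^*$;
- on crossing segments, which have length $h$ and an endpoint in $S_0$;
- between the starting points of slides, which lie in $S_0$;
- in Lemma 2.

The first three are covered by the hypothesis. For the fourth, note that the quadratic upper bound in Lemma 2 stays below $f(y_0)$ along the whole segment from $p$ to any point of either ball. That bound is valid as long as the segment remains within $\delta$ of $S_0$, so the segment never leaves $S_0$.

Thus Lemma 4 holds, and each stage reduces the gap bound from $\Delta$ to $0.9\Delta$ as before. There are $O(\log(2+\Delta_0/(L\delta^2)))$ stages with $r=\delta$, and the remaining stages cost $O(\kappa\log2\kappa)$ in total. $\square$

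For example, let $F$ be convex and positive, and let $G$ be concave with $G(y_0)>0$, both twice continuously differentiable. Put $f=F/G$ where $G>0$. Elsewhere put $f=+\infty$ and use the normal $-\operatorname{dir}(\nabla G)$. If $S_0$ is bounded, then it is compact and $G$ is positive on it, so Theorem 4 applies for some $L$ and $\delta$. The second term of its bound does not depend on $\epsilon$, and the rate is again $O(\log T/T)$.
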